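# Fast-Convergent Proximity Graphs without Doubling Dimension: The Power and Price of Vertex Replication

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Yan, and Lu showed that greedy routing on a proximity graph can find the exact nearest neighbor (NN) of any query within distance $\tau$ of the data, in time polylogarithmic in the aspect ratio, when $\tau$ and the doubling dimension are bounded. We show that fast convergence needs no assumption on the dimension or the aspect ratio if a data point may appear at several vertices.

Suppose that $n$ points in an arbitrary metric space have a $\tau$-monotonic graph ($\tau$-MG) of maximum out-degree $M$. Greedy routing on this graph may take $\Omega(n)$ hops. For every integer $a\ge1$, we unfold it into a graph with out-degree $O(M^a)$ and $O(n^{1+9/a})$ vertices. From a fixed entry, ordinary greedy routing then finds the exact NN of every query within distance $\tau$ in $O(\log n/\log M)$ hops. For any other proximity graph and any query, the same construction quickly reaches an approximate local minimum.

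A polynomial amount of replication is necessary in the worst case. For every $a$, there are $c>0$ and high-dimensional Euclidean datasets that have a monotonic graph of polylogarithmic degree $M$, but on which exact greedy routing with out-degree $M^a$ needs more than $n^c$ hops or more than $n^{1+c}$ vertices. This holds for arbitrarily small $\tau>0$.

## 1 Introduction

Nearest neighbor search underlies retrieval, recommendation, and many other applications. The input is a set $P$ of $n$ points in a metric space $(\mathcal X,\delta)$. Given a query $q\in\mathcal X$, we want a point of $P$ closest to $q$, or an approximate nearest neighbor (ANN).

Many of the most successful indexes are *proximity graphs* (PGs). They answer a query by *greedy routing*, which keeps moving to the out-neighbor closest to $q$ until the distance stops improving. The cost is at most the out-degree times the number of hops. The number of hops also matters in itself, since each hop is a dependent access to memory, disk, or another machine.

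### 1.1 Existing PGs and Their Limitations

The MRNG [11] guarantees an exact answer when $q\in P$. The $\tau$-MG of Peng et al. [24] extends the guarantee to all *$\tau$-near* queries, those with $\delta(q,P)\le\tau$. Its hops make only additive progress, and there can be $\Omega(n)$ of them.

Li, Yan, and Lu [20] asked whether $\tau$-near queries can be answered exactly in polylogarithmic time. Their $\alpha$-convergent graph ($\alpha$-CG) builds on Vamana [25] and its analysis by Indyk and Xu [16]. Every hop but the last divides the distance to a $\tau$-near query by $\alpha>1$. Routing takes $O(\log_\alpha\Delta)$ hops and the out-degree is $O((\alpha\tau)^d\log\Delta)$. Here $\Delta$ is the aspect ratio, $d=O(1)$ is the doubling dimension, and $\tau\ge1$ is measured in units of the minimum pairwise distance.

This approach cannot avoid the doubling dimension. Suppose that a graph of out-degree $M$ always offers a hop that divides the distance to a data point by $\alpha$. Then every ball of $P$ is covered by $M+1$ balls that are $\alpha$ times smaller, so $d=O(\log M)$ for fixed $\alpha$.

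Additive progress is much less restrictive. For constant $\tau$, it is achievable with constant degree in the shortest-path metric of every connected bounded-degree graph, although $d$ can be $\Omega(\log n)$ there.

**Motivation.** If a dataset has a sparse graph that answers $\tau$-near queries exactly through additive progress, can greedy routing also answer them quickly? If so, how large must the index be?

### 1.2 Our Contributions

We allow several vertices to represent the same data point, as the layers of HNSW [22] do. The copies may have different out-edges. No new geometric points are introduced.

**Logarithmic convergence in every metric space.** Let $G$ be any PG of maximum out-degree $M$, and fix $\epsilon>0$. We construct a polynomial-size *unfolding* of $G$ with out-degree $O(M)$. For every query, greedy routing from its entry takes $O(\log n/\log M)$ hops to reach a point that no edge of $G$ improves by more than $\epsilon\,\delta(q,P)$ (Theorem 3). With out-degree $M^{O(1/\rho)}$, the size drops to $O(n^{1+\rho})$ for any fixed $\rho\in(0,1]$.

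Applied to a $\tau$-MG, this answers the first question positively (Corollary 4). Applied to Vamana with slow preprocessing or to the $\alpha$-CG, it removes $\Delta$ from their hop bounds (Corollary 5). The added edges come from *stable committees*, a tool from social choice.

**A polynomial lower bound on size.** The exponent $\rho$ cannot in general be made $o(1)$ with out-degree polynomial in $M$. This remains true if $n^c$ hops are allowed, $\tau>0$ is arbitrarily small, and the data is Euclidean, of dimension $n-1$ (Theorem 10). The bound applies to every graph with replicated vertices that is searched by greedy routing.

**Smaller indexes in special cases.** For queries in $P$, linearly many vertices suffice (Proposition 6). If $\tau$ is small relative to the additive progress, a routing rule with stored biases avoids the lower bound (Theorem 7).

**Table 1.** Exact search for $\tau$-near queries. In the last two rows, the data has a $3\tau$-monotonic graph (Section 2.3) of maximum out-degree $M$.

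| Method | Setting | Out-degree | Hops | Vertices |
|---|---|---|---|---|
| $\tau$-MG [24] | any metric | $M$ | $O(n)$ | $n$ |
| $\alpha$-CG [20] | $d=O(1)$ | $O((\alpha\tau)^d\log\Delta)$ | $O(\log_\alpha\Delta)$ | $n$ |
| Corollary 4 | any metric | $O(M^a)$ | $O(\log_M n)$ | $O(n^{1+9/a})$ |
| Theorem 10 | some Euclidean sets | $\le M^a$ | $\le n^{c(a)}$ | $>n^{1+c(a)}$ |

## 2 Preliminaries

### 2.1 Problem Setting and Basic Notations

For $C\subseteq P$, let $\delta(C,x)=\min_{v\in C}\delta(v,x)$, with $\delta(\emptyset,x)=\infty$. An NN of $q$ is a point of $P$ at distance $\delta(q,P)$ from $q$. A $\gamma$-ANN is a point of $P$ at distance at most $\gamma\,\delta(q,P)$. Logarithms without a base are binary.

### 2.2 Proximity Graphs

A PG is a directed graph $G$ on $P$. We write $N^+(p)$ for the set of out-neighbors of $p$. Throughout, $M$ is an integer upper bound on all out-degrees of $G$, with $2\le M\le n$.

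A *search graph* is a finite directed graph with an *entry* vertex, in which every vertex has a *label* in $P$. The out-neighbors of any one vertex have distinct labels. Greedy routing starts at the entry. It moves to the out-neighbor whose label is closest to $q$, provided that this label is strictly closer than the current one. Otherwise it returns the current label. Ties are broken by a fixed order on $P$.

**Definition 1 (Unfolding).** A search graph is an *unfolding* of $G$ if every vertex labeled $p$ has an out-neighbor labeled $u$ for each $u\in N^+(p)$.

A hop in an unfolding is therefore at least as good as the hop that $G$ offers from the same point.

**Definition 2 (Approximate local minimum).** A point $p$ is an *$\epsilon$-local minimum* of $G$ for $q$ if
$$\delta(u,q)\ge\delta(p,q)-\epsilon\,\delta(q,P)\qquad\text{for all }u\in N^+(p).$$

Every NN is an $\epsilon$-local minimum.

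### 2.3 Monotonicity

**Definition 3.** For $\sigma>0$, a PG is *$\sigma$-monotonic* if, for all distinct $p,t\in P$, either $t\in N^+(p)$ or some $u\in N^+(p)$ satisfies $\delta(u,t)\le\delta(p,t)-\sigma$.

In this terminology, the pruning rule of the $\tau$-MG makes it $3\tau$-monotonic [24]. Monotonicity is also necessary for any exactness guarantee that uses only the triangle inequality.

**Lemma 1.** *Let $\tau>0$. Suppose that greedy routing on $G$, from every start, answers every $\tau$-near query exactly in every metric space containing $P$. Then $G$ is $2\tau$-monotonic, and $P$ has a $4\tau$-monotonic PG of out-degree at most $M^2+M$.*

*Proof.* Let $p\ne t$ and $D=\delta(p,t)$. Take $0<r<D/2$ with $r\le\tau$. Join a new point $q$ to $t$ and $p$ by edges of lengths $r$ and $D-r$, and take shortest-path distances. Distances within $P$ do not change, and
$$\delta(q,x)=\min\{r+\delta(t,x),\ D-r+\delta(p,x)\}.$$
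Since $p$ is not an NN, some $u\in N^+(p)$ has $\delta(q,u)<D-r$. This forces $\delta(u,t)<D-2r$. If $D>2\tau$, choose $r=\tau$. Otherwise, choose $r$ so close to $D/2$ that $u$ must be $t$.

For the second claim, join each point to every other point reachable in at most two steps. ∎

## 3 The Committee Unfolding

The $\alpha$-CG measures progress by the distance to the query. We measure it by the number of points that could still be the NN. Each copy of a point is associated with a set of such candidates, and its extra edges are chosen for that set.

### 3.1 A New Neighbor Selection Strategy

For $T,C\subseteq P$ and $u\in P$, define
$$T(u,C)=\{t\in T:\ \delta(u,t)<\delta(C,t)\}.$$
View the points of $T$ as voters who rank $P$ by distance. Then $T(u,C)$ consists of the voters who prefer $u$ to every member of the committee $C$.

**Lemma 2 (Stable committees).** *For every $T\subseteq P$ and $B\ge2$, one can find in deterministic polynomial time a set $C\subseteq P$ such that $|C|\le48B$ and $|T(u,C)|\le|T|/B$ for all $u\in P$.*

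The existence of such committees is due to Jiang, Munagala, and Wang [17], with a better constant. To make the algorithm explicit, we include a version of their proof, which rounds the stable lotteries of [2].

*Proof.* Fix a nonempty $U\subseteq T$ and an integer $k\ge0$. Put $f_C(u)=|U(u,C)|/|U|$.

Let $y$ be a distribution on $P$. Draw $u$ and the $k$ members of $C$ independently from $y$. For each $t$, at most one of these $k+1$ samples is strictly closest to $t$. By symmetry, some $C$ with $|C|\le k$ has
$$\sum_u y(u)f_C(u)\le\frac1{k+1}.$$
The method of conditional expectations finds it.

Give every point weight 1, and run $Q=2(k+1)\lceil\log n\rceil$ rounds. In round $i$, choose such a set $C_i$ for the normalized weights. Then multiply the weight of each $u$ by $1+f_{C_i}(u)\ge2^{f_{C_i}(u)}$. The final total weight is at most $ne^{Q/(k+1)}$, so for every $u$,
$$\sum_{i=1}^Q f_{C_i}(u)\le\log n+\frac{Q\log e}{k+1}\le\frac{2Q}{k+1}.\tag{1}$$

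Call $t\in U$ *content* with $C_i$ if $\delta(C_i,t)\le\delta(C_{i'},t)$ for at least $Q/2$ indices $i'$. Each $t$ is content with at least half of the sets, so some $C_i$ makes at least half of $U$ content. A content voter who prefers $u$ to $C_i$ prefers $u$ to at least $Q/2$ of the sets. By (1), there are at most $4|U|/(k+1)$ such voters.

Start with $U=T$. In stage $m=0,1,\dots$, apply this procedure with $k=\lfloor14B\,2^{-m/2}\rfloor$ and remove the content voters. Stop when no voter remains, and let $C$ be the union of the selected sets. Then $|C|\le14(2+\sqrt2)B\le48B$, and
$$|T(u,C)|\le\sum_{m\ge0}\frac{4\cdot2^{-m}|T|}{14B\,2^{-m/2}}\le\frac{|T|}{B}.\qquad∎$$

### 3.2 The Graph

Fix integers $B\ge M$ and $j\ge1$. Start with one copy of $G$, called the *base*. The entry is the vertex returned by $\mathbf{unfold}(p,P)$ for an arbitrary $p\in P$.

> **Algorithm 1: unfold$(p,T)$**
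>
> 1. Create a vertex $x$ labeled $p$.
> 2. If $|T|\le B$, join $x$ to the base vertices in $T\cup N^+(p)$, and return $x$.
> 3. Compute a committee $C$ for $T$ by Lemma 2.
> 4. Grow a tree of depth $j+1$ from $x$. The children of $x$ are labeled by $C\cup N^+(p)$. At depths $1,\dots,j$, a vertex labeled $u$ has children labeled by $N^+(u)$.
> 5. Replace each vertex at depth $j+1$, with label $u$, by $\mathbf{unfold}(u,T(u,C))$.
> 6. Return $x$.

The result is an unfolding of $G$, which we call the *committee unfolding*.

### 3.3 Theoretical Analysis

**Theorem 3.** *Let $G$ be any PG of out-degree at most $M$ in any metric space. Let $\epsilon>0$, $j=\lceil2/\epsilon\rceil$, $B\ge M$, and $\rho=\log_B(49M^j)$. The committee unfolding has the following properties.*

- *It has out-degree at most $49B$ and $O(n^{1+\rho})$ vertices. It can be built deterministically in $n^{\rho+O(1)}$ time when $B\le n$.*
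- *For every $q\in\mathcal X$, greedy routing visits an $\epsilon$-local minimum of $G$ within $(j+1)\log_Bn+1$ hops.*

#### 3.3.1 Space and Construction Time

Every out-degree is at most $48B+M\le49B$. A call at recursion depth $i$ has $|T|\le n/B^i$, and it recurses only if $|T|>B$. The recursion depth is thus at most $\log_Bn$.

A call makes at most $49BM^j$ recursive calls, and its tree has at most twice that many non-root vertices. The number of vertices is therefore
$$n+O\big((49BM^j)^{\log_Bn}\big)=O(n^{1+\rho}).$$
Each vertex takes polynomial time to construct.

#### 3.3.2 Query Time

Let $t$ be an NN of $q$, and let $r=\delta(q,t)$. We claim that, until an $\epsilon$-local minimum is visited, every call $\mathbf{unfold}(p,T)$ reached by the search has $t\in T$. This holds at the entry.

Consider such a call with $|T|>B$. Since $p$ is not an $\epsilon$-local minimum, it has a strictly closer out-neighbor, and the search moves. The next label $p_1$ satisfies $\delta(p_1,q)\le\delta(C,q)$.

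If none of $p_1,\dots,p_j$ is an $\epsilon$-local minimum, each of the next $j$ hops gains more than $\epsilon r$. Since $j\epsilon\ge2$,
$$\delta(p_{j+1},t)\le\delta(p_{j+1},q)+r<\delta(C,q)-r\le\delta(C,t).$$
Hence $t\in T(p_{j+1},C)$, which proves the claim.

After at most $(j+1)\log_Bn$ hops, the search has visited an $\epsilon$-local minimum or reached a call with $|T|\le B$. In the latter case, $t$ labels an out-neighbor, so the search is at an NN after at most one more hop. This proves Theorem 3. ∎

#### 3.3.3 Accuracy

**Corollary 4.** *Let $G$ be $3\tau$-monotonic with out-degree at most $M$, and let $a\ge1$ be an integer. Then $G$ has an unfolding with out-degree at most $49M^a$ and $O(n^{1+9/a})$ vertices, on which greedy routing returns an exact NN of every $\tau$-near query within $\frac4a\log_Mn+2$ hops.*

*Proof.* Apply Theorem 3 with $\epsilon=2/3$, $j=3$, and $B=M^a$. Since $49M^3\le M^9$, we have $\rho\le9/a$.

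Let $t$ be an NN of $q$, at distance $r\le\tau$. If $t\notin N^+(p)\cup\{p\}$, then some $u\in N^+(p)$ has
$$\delta(u,q)\le\delta(p,q)-3\tau+2r<\delta(p,q)-\tfrac23r.$$
So every $\frac23$-local minimum is $t$ or has an edge to $t$. At most one further hop reaches an NN, where the search stops. ∎

For $a=1$, a query takes $O(M\log n/\log M)$ distance computations. If $M$ is polylogarithmic, then for every fixed $\rho>0$ we obtain polylogarithmic query time with $O(n^{1+\rho})$ vertices. The same holds whenever some PG of polylogarithmic degree satisfies the hypothesis of Lemma 1, however slow that PG is.

A PG is *$\alpha$-shortcut reachable* if, for all $p\ne t$, some $u\in N^+(p)$ has $\delta(u,t)\le\delta(p,t)/\alpha$. Vamana with slow preprocessing and the $\alpha$-CG both have this property [16, 20].

**Corollary 5.** *Fix $\alpha>1$, let $\gamma=\frac{\alpha+1}{\alpha-1}$, and let $G$ be $\alpha$-shortcut reachable. On its committee unfolding with $j=2$, greedy routing reaches a $(\gamma+\eta)$-ANN of any query within $3\log_Bn+O(\log\frac1\eta)$ hops, for every $\eta\in(0,\frac12]$. If $G$ is the $\alpha$-CG, it answers every $\tau$-near query exactly within $3\log_Bn+O(1)$ hops.*

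*Proof.* Let $t$ be an NN, at distance $r$. By the triangle inequality, every $p\ne t$ has an out-neighbor $u$ with
$$\delta(u,q)-\gamma r\le\big(\delta(p,q)-\gamma r\big)/\alpha.$$
A 1-local minimum therefore satisfies $\delta(p,q)-\gamma r\le\frac{\alpha}{\alpha-1}r$. Theorem 3 reaches one within $3\log_Bn+1$ hops. Each later hop divides this excess by at least $\alpha$ while it is positive.

In the $\alpha$-CG, each hop for a $\tau$-near query reaches an NN or divides the distance itself by at least $\alpha$; this is the $\alpha$-reducible property of [20]. From distance $O(r)$, only $O(1)$ such hops are possible. ∎

## 4 Smaller Indexes in Special Cases

The unfolding is large because a data point can be a candidate in many branches. This section gives two ways to limit that overlap.

### 4.1 Queries in the Dataset

A PG is *navigable* if, for all $p\ne t$, some out-neighbor of $p$ is strictly closer to $t$ than $p$ is.

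**Proposition 6.** *A navigable PG of out-degree at most $M$ has an unfolding with out-degree at most $49M$ and $O(n)$ vertices, on which greedy routing finds every $q\in P$ within $2\log_Mn+1$ hops.*

*Proof.* Run Algorithm 1 with $B=M$ and $j=1$. Pass to each recursive call only those $t\in T$ whose own greedy search arrives there. Redirect each edge used by none of these searches to the base vertex with the same label.

A point $t$ passed to the call at $u$ has $\delta(u,t)<\delta(C,t)$. Candidate sets therefore still shrink by a factor of $M$, which gives the hop bound.

The sets passed on by one call are nonempty and disjoint, and each has size at most $|T|/2$. By induction, there are at most $2n-1$ calls. Every other non-base vertex is the parent of a call or the end of the search for some $t$. There are at most $3n$ of those. ∎

### 4.2 Routing with Biases

A *biased tree* is a rooted tree in which each non-root vertex has a label $u\in P$ and a real bias $Y$. The search repeatedly moves to a child minimizing $\delta(u,q)-Y$. At a leaf, it returns the closest label it has evaluated. This rule differs from ordinary greedy routing. We choose the biases by the exponential shifts of Miller, Peng, and Xu [23].

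**Theorem 7.** *Suppose that $P$ has a $\sigma$-monotonic PG of out-degree at most $M$, and let $0<\tau<\sigma/8$. There is a biased tree with out-degree at most $48M$, height at most $2\log_Mn+1$, and $O(Mn^{1+224\tau/\sigma}\log n)$ vertices that answers every $\tau$-near query exactly.*

*Proof.* Put $m=48M$ and $\lambda=4\ln(m+1)/\sigma$. Draw the biases independently from $[0,\sigma/4]$, with density proportional to $e^{-\lambda y}$. Call a child *plausible* for $t$ if its value $\delta(u,t)-Y$ is within $2\tau$ of the minimum among all children of its parent.

Each vertex $x$ has a set $T_x$. The root has the set $P$, and vertices with empty sets are leaves. For the other vertices, the children are as follows.

- At even depth, they are labeled by $T_x$ if $|T_x|\le M$. Otherwise they are labeled by a committee for $T_x$ with $B=M$.
- At odd depth, a vertex labeled $v$ has children labeled by $N^+(v)$.

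A child of $x$ receives those $t\in T_x$ for which it is plausible and which label no child of $x$.

Suppose that $t$ is passed from $x$ through a member $v$ of the committee $C$ to a grandchild labeled $u$. Then $t\notin N^+(v)\cup\{v\}$. Monotonicity and two uses of plausibility give
$$\delta(u,t)\le\delta(C,t)-\sigma+2(\sigma/4+2\tau)<\delta(C,t).$$
The sets thus shrink by a factor of $M$ every two levels, which bounds the height. For a $\tau$-near query, the chosen child is always plausible for its NN $t$. So $t$ remains a candidate until it is evaluated.

It remains to bound the size. The tail $S(\theta)=\Pr[Y\ge\theta]$ satisfies $S(\theta)+\frac1m=\frac{m+1}{m}e^{-\lambda\theta}$ on $[0,\sigma/4]$. Hence, for every real $\theta$,
$$S(\theta-2\tau)\le e^{2\lambda\tau}S(\theta)+(e^{2\lambda\tau}-1)/m.$$
Condition on the biases of a child's siblings, and let $\theta$ be the bias that it needs to attain the minimum for $t$. Almost surely, exactly one child attains the minimum. Averaging and summing over the children, the expected number that are plausible for $t$ is at most
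$$2e^{2\lambda\tau}-1\le e^{4\lambda\tau}\le M^{112\tau/\sigma},$$
where we used $m+1\le M^7$.

Nonempty sets occur only at depths up to $2\log_Mn$. Therefore $\mathbb E\sum_x|T_x|=O(n^{1+224\tau/\sigma}\log n)$. This bounds the expected number of internal vertices, each of which has at most $m$ children. ∎

## 5 Lower Bounds

### 5.1 Hops and Distance Computations

A search graph of out-degree $K\ge2$ reaches fewer than $K^{i+1}$ vertices within $i$ hops. Some $q\in P$ therefore needs more than $\log_Kn-1$ hops. The hop bound of Corollary 4 is thus asymptotically optimal for its degree bound, on every dataset.

Our hard instances use a standard embedding.

**Lemma 8.** *Let $\varphi$ be a symmetric function, called the* affinity, *on pairs of distinct elements of an $n$-element set. For large $Z$, the distances $Z-\varphi(x,y)$ are realized by affinely independent points in $\mathbb R^{n-1}$.*

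*Proof.* After division by $Z$, the distances tend to those of a regular simplex. The associated Gram matrix tends to a positive definite matrix, so it is eventually positive definite. ∎

**Proposition 9.** *For integers $2\le D\le b$, there is a set of $n=\Theta(b^D)$ points with a 1-monotonic PG of out-degree at most $M=2b$, on which the following holds. Every deterministic exact algorithm that accesses $q\in P$ only through its distances to data points needs $\Omega(M\log n/\log M)$ of them in the worst case.*

*Proof.* Take the nodes of a complete $b$-ary tree of depth $D$. A node at depth $i$ has affinity $i+1$ with each proper descendant, and all other affinities are 0. Joining each node to its children and ancestors gives a 1-monotonic PG.

Let $q$ be a leaf. A distance reveals only whether a node lies on the path from the root to $q$. An adversary keeps a current node on this path. When the subtree of a still possible child is probed, it answers negatively and discards that child. It descends once only one child remains. At least two leaves remain possible until $(b-1)D$ probes have been made. ∎

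### 5.2 Polynomial Replication Is Necessary

**Theorem 10.** *For every integer $a\ge1$, there is $c>0$ such that the following holds for infinitely many $n$. There are an integer $M\le(\log n)^{O_a(1)}$ and an $n$-point set $P\subset\mathbb R^{n-1}$ with these properties.*

- *$P$ has a 1-monotonic PG of out-degree at most $M$.*
- *Let $\tau>0$, and let $H$ be a search graph of out-degree at most $M^a$. If greedy routing on $H$ returns an exact NN within $n^c$ hops for every $\tau$-near query in $\mathbb R^{n-1}$, then $H$ has more than $n^{1+c}$ vertices.*

In the hard instance, each target is approached by many long random routes. By perturbing the query to break ties, an adversary can send the search along polynomially many of them. A fast graph must provide a way to skip or leave each of these routes, and a small graph holds too little information to do so.

#### 5.2.1 The Instance

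Let $J$ be a large multiple of 6. Asymptotic notation refers to $J\to\infty$ with $a$ fixed. Set
$$\ell=2a+4,\quad s=40(4^\ell+1),\quad b=J^{4s},\quad M=3b,\quad K=b^{a+1}\ge M^a,$$
$$h=\ell J,\quad g=(3a+10)h,\quad w=2(a+1)(g+1),\quad N=b^w,\quad R=J^{J/6},\quad L=R+w.$$
Then $K^{g+1}=\sqrt N$ and $N^{\Omega(1)}\le R\le b^h$. The quantities $K$, $w$, and $\log N$ are all $J^{O(1)}=N^{o(1)}$.

**The maze.** For $1\le i\le L$, layer $i$ has one point for each string of length $\min(i,w)$ over the alphabet $[b]$. A string of length $L$ *passes through* the point of layer $i$ named by the last $\min(i,w)$ symbols of its length-$i$ prefix. We identify points in the first $w$ layers with their names. The $N$ points of layer $L$ are the *targets*.

For each target $t$, make the following independent choices, independently of all other targets.

- For $1\le i\le h$, draw a threshold $\theta_i$ uniformly from $\{b^{-3/4}J^k:0\le k\le s\}$. Note that $\theta_i\le b^{-1/2}$.
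- Give each string $u$ with $1\le|u|\le h$ a uniform *mark* $\xi(u)\in[0,1]$. Call $u$ *open* if $\xi(u)\le\theta_{|u|}$.
- Call the strings of length $h$ *stems*. The *route* of a stem consists of the stem, then $R-h$ uniform symbols, then the name of $t$.

A point in a layer up to $h$ is *alive* for $t$ if all its nonempty prefixes are open. A later point is alive if the route of an alive stem passes through it. The *score* of a point for $t$ is its layer if it is alive, and 0 otherwise.

The following two events hold with probability $1-o(1)$.

**(E1)** For every target, each string of length less than $h$ has an open one-symbol extension.

The failure probability is at most $Nb^h\exp(-b^{1/4})=o(1)$.

**(E2)** Each point in a layer at least $g$ lies on routes, alive or not, of at most $2Nb^{2h-g}$ targets.

For a uniformly random target, all symbols of a route after position $h$ are independent and uniform. The expected number of targets in question is thus at most $Nb^{2h-g}$. This quantity is at least $\sqrt N$, so a Chernoff bound and a union bound apply.

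**The metric.** Add the internal nodes of a balanced binary tree whose leaves are the non-target maze points. These nodes have score 0 for every target. The resulting set $P$ has $N\le n\le4RN$ points. Apply Lemma 8 with the following affinities.

- A target $t$ and a non-target maze point have affinity equal to the score of that point for $t$.
- A tree node at depth $i$ has affinity $L+i$ with each proper descendant.
- All other affinities are 0.

Thus points of higher score for $t$ are closer to $t$, and points of equal score are equidistant from $t$.

**The monotonic graph.** Join each non-target maze point to its $b$ possible successors. Join every point to all of layer 1 and to the root of the binary tree. Join each tree node, including the leaves, to its children and ancestors. The out-degree is at most $2b+O(\log n)\le M$.

Assume (E1). When the destination is a target, a point of score 0 has an alive out-neighbor in layer 1, and every other point has an alive successor. When the destination $x$ is in the binary tree, its descendants have an edge to $x$, and its ancestors move one level down. Any other point has affinity less than $L$ with $x$ and moves to the root. Each of these moves reaches the destination or gains at least 1, so the graph is 1-monotonic.

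Fix $c=c(a)>0$ such that $n^c\le\sqrt R$ for all large $J$.

#### 5.2.2 Walks Chosen by an Adversary

Consider a search graph $H$ of out-degree at most $K$. Its vertices inherit layers and scores from their labels. A walk from the entry is *$t$-feasible* if every step strictly increases the score for $t$ and goes to an out-neighbor of maximum score. It is a *dead end* if it cannot be extended and its last label is not $t$.

**Lemma 11.** *Assume (E1). If $H$ answers all $\tau$-near queries exactly within $n^c$ hops, then there are no dead ends, and every feasible walk has at most $\sqrt R$ steps.*

*Proof.* Take a $t$-feasible walk. The vectors $p-t$, for $p\in P\setminus\{t\}$, are linearly independent. Hence there is a vector $v$ such that, for $p\ne t$, the product $\langle v,p-t\rangle$ is 1 if $p$ labels a vertex of the walk and 0 otherwise. For $q=t+\eta v$,
$$\|q-p\|^2=\|t-p\|^2-2\eta\langle v,p-t\rangle+\eta^2\|v\|^2.$$
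For small $\eta>0$, the query is $\tau$-near and has $t$ as its unique NN. Higher scores remain closer, and each label of the walk is strictly closest among the points of its score. Greedy routing therefore follows the walk, and it stops there if the walk is a dead end. ∎

Let $A$ be an ordered list of distinct stems, and let $z$ be a vertex in a layer at least $h$. For a target $t$, the *$A$-run from $z$* considers only out-neighbors that lie on routes of $A$ and in a higher layer. It repeatedly moves to one in the highest layer, breaking ties by the order of $A$. The *$(A,i)$-run* also ignores all layers above $i$.

A *track* for $t$ is a pair $(z,A)$ with these properties:

- $A$ consists of between 1 and $\ell$ alive stems.
- The vertex $z$ lies in a layer in $[h,g)$, and a $t$-feasible walk reaches it within $h$ steps.
- The $A$-run from $z$ extends this walk feasibly until it reaches a layer at least $g$.

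Call $t$ *rich* if it has $R^2$ tracks with pairwise disjoint lists.

**Lemma 12.** *With probability $1-o(1)$, every search graph of out-degree at most $K$ has a dead end or at least $N/2$ rich targets.*

*Proof.* The *head* of $H$ is the labeled tree of all walks of at most $g$ steps from the entry. It has at most $K^{g+1}=\sqrt N$ nodes, so there are at most $(n+1)^{\sqrt N}$ heads. Richness, and dead ends of fewer than $g$ steps, depend on $H$ only through its head. It suffices to bound the failure probability for a fixed head by $e^{-\Omega(N)}$.

Probabilities concerning a single target are taken over a uniform $t$ and its random choices.

**The canonical walk.** Call the layers $\ell,2\ell,\dots,J\ell=h$ *checkpoints*. Order the points in layers below $w$ by the following priority rules:

1. A higher layer comes first.
2. Within a layer, compare the prefixes at the last checkpoint not exceeding that layer, if there is one. A smaller mark comes first.
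3. Remaining ties are broken lexicographically.

Priorities do not depend on the thresholds. The *canonical walk* starts at the entry, which it treats as an unlabeled vertex of layer 0. It repeatedly moves to the alive out-neighbor of best priority whose layer is larger than the current one and smaller than $w$. It ends on reaching a layer at least $g$, and it is *stuck* if it runs out of moves earlier.

The walk *enters* a string $u$ when it first visits a label with prefix $u$. It is *irregular* if it enters some $u$ with $1\le|u|\le h$ at a layer at least $|u|+\ell$. It is *bad* if it is stuck or irregular.

Call $t$ *exceptional* if the actual label of the entry is alive, or if some label of the head in a layer at least $w$ is alive. This has probability at most $b^{-1/2}+\sqrt N\,b^{2h-w}=o(1)$. For any other $t$, the canonical walk is feasible, and it is a dead end if it is stuck.

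**Step 1: irregular walks are rare.** Condition on the thresholds. Fix a path $\pi$ of fewer than $g$ steps from the entry. Fix an out-neighbor of its last vertex, with label $y$ in a layer below $w$. Suppose that $y$ has a nonempty prefix $u$, not entered by $\pi$, with $|u|\le\min(h,|y|-\ell)$.

Let $E$ be the event that the canonical walk begins with $\pi$. Let $E'$ be the same event after resetting $\xi(u)$ to 1. Resetting only removes alternatives that $\pi$ does not use, so $E\subseteq E'$. The event $E'$ is independent of the marks and routes of $u$ and its extensions. It coincides with $E$ when $u$ is not open, so $\Pr[E']\le2\Pr[E]$.

For $y$ to be alive, its prefixes of lengths $|u|,\dots,\min(|y|,h)$ must be open, and any later symbols must match the route of its stem. This event is independent of $E'$ and has probability at most $b^{-\ell/2}$. Hence
$$\Pr[E\text{ and }y\text{ is alive}]\le2b^{-\ell/2}\Pr[E].$$
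Summing over $\pi$ and $y$, the walk is irregular with probability at most $2gKb^{-\ell/2}=2g/b=o(1)$.

Put $\kappa=1/(100(s+1))$. If the walk is stuck with probability more than $\kappa$, then, by independence across targets, some target has a dead end except with probability $e^{-\kappa N/2}$. We may therefore assume that it is bad with probability at most $2\kappa$.

**Step 2: the walk usually uses small marks.** Call checkpoint $i$ *low* if every string of length $i$ entered by the walk has mark at most $\theta_i/J$. Fix all random choices except $\theta_i$. Let $W_0,\dots,W_s$ be the walks for its possible values, in increasing order. The probability that one of them is bad is at most $2\kappa(s+1)=1/50$. Suppose that none is.

If $W_k=W_{k-1}$, then $i$ is low for $W_k$. Otherwise, consider their first difference. From a common vertex in layer $i_0$, the walk $W_k$ moves to $y$ and $W_{k-1}$ moves to $y'$.

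The point $y'$ is alive under both thresholds, so $y$ has better priority and is alive only under the larger one. Thus $|y|\ge i$, and the mark of its length-$i$ prefix lies between the two thresholds. This step enters that prefix, so regularity gives $|y|<i+\ell$. If $|y'|=|y|$, the second priority rule would favor $y'$. Hence $|y'|<|y|$.

If $i_0<i$, the step also enters the length-$(i_0+1)$ prefix of $y$, so regularity gives $i\le|y|\le i_0+\ell$. In all cases,
$$i-\ell<|y'|<|y|<i+\ell.$$

Record which layers strictly between $i-\ell$ and $i+\ell$ a walk visits, as a binary vector in increasing order of layer. The two walks agree below layer $|y'|$, and only $W_{k-1}$ visits that layer. So the vector decreases lexicographically whenever $W_k\ne W_{k-1}$. This can happen for at most $4^\ell$ values of $k$. It follows that
$$\Pr[i\text{ is not low}]\le\frac1{50}+\frac{4^\ell+1}{s+1}<\frac1{20}.$$
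By Markov's inequality, at least $J/2$ checkpoints are low with probability at least $9/10$.

**Step 3: small marks imply many tracks.** If $t$ is not exceptional and the walk is not bad, the walk gives a track. Let $z$ be its first vertex in a layer at least $h$, and let $A$ list the stems it enters in order of their marks. These stems are entered at distinct layers in $[h,h+\ell)$, so there are at most $\ell$ of them. After $z$, the walk agrees with the $A$-run.

Condition on $t$, the thresholds, the routes, and the set of open strings. This determines all tracks. The marks of the open strings $u$ remain independent and uniform on $[0,\theta_{|u|}]$.

If $t$ is not rich, fix a maximal family of tracks with disjoint lists. It contains fewer than $\ell R^2$ stems, and every track uses one of them. For a given alive stem, the probability that its prefix has mark at most $\theta_i/J$ at $J/2$ or more checkpoints $i$ is at most $2^JJ^{-J/2}$. Consequently,
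$$\Pr[t\text{ is not rich}]\le o(1)+2\kappa+\tfrac1{10}+\ell R^2\,2^JJ^{-J/2}\le\tfrac14.$$
By Hoeffding's inequality, at least $N/2$ targets are rich except with probability $e^{-N/8}$. ∎

#### 5.2.3 Small Graphs Shorten Few Routes

A *trial* is a tuple $(t,z,A,i)$. Here $t$ is a target, $z$ is a vertex in a layer at least $h$ that lies within $h$ steps of the entry, $A$ lists between 1 and $\ell$ stems, and $h\le i\le R$. Its *view* is the set of labels of all out-neighbors of vertices on the $(A,i)$-run from $z$. A view has at most $KR$ points.

The trial is a *hit* if its view contains one of the following:

1. a point on a route of $A$, in a layer at least $i+w$;
2. a point on the route of a stem $\beta\notin A$, in a layer at least $g$.

All routes here are those of $t$. Two trials are *disjoint* if their targets differ or their lists are disjoint.

**Lemma 13.** *With probability $1-o(1)$, no search graph with out-degree at most $K$ and at most $n^{1+c}$ vertices has $NR^2/2$ pairwise disjoint hits.*

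*Proof.* Color the stems red and blue. Call a hit *colored* if $A$ is entirely red and it has type 1, or type 2 with a blue $\beta$. A uniform coloring makes a given hit colored with probability at least $2^{-\ell-1}$. It therefore suffices to rule out
$$X=\lceil NR^2/2^{\ell+2}\rceil$$
disjoint colored hits, for all graphs and colorings.

Fix a graph and a coloring. Reveal the blue routes of all targets, and assume that they satisfy the bound in (E2). Fix $(z,A,i)$ with $A$ red. The view depends only on the first $i\le R$ symbols of the routes of $A$, so it has the same distribution for every target.

By (E2), the probabilities of a colored hit of type 2 sum over all targets to at most $KR\cdot2Nb^{2h-g}$. For a uniform target, the route symbols after position $i$ are uniform and independent of the view. So the probabilities of type 1 sum to at most $N\cdot KR\ell b^{-w}=KR\ell$.

There are at most $K^{h+1}\cdot2b^{h\ell}\cdot R$ choices of $(z,A,i)$. Using $R\le b^h$, the expected number of colored hits is at most
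$$6K^{h+2}R^2b^{h\ell+2h-g}N\le6b^{2a+2-h}N\le N.$$

Pairwise disjoint trials with red lists depend on disjoint sets of red routes, so they are mutually independent. As in the disjointness lemma of Erdős and Tetali [9], summing over families of $X$ such trials bounds the probability of $X$ disjoint colored hits by
$$N^X/X!\le(eN/X)^X\le2^{-X}.$$

The logarithm of the number of graphs and colorings is
$$O(n^{1+c}K\log n)+b^h=O(NR^{3/2}K\log n)=o(X).$$
A union bound, together with the probability that (E2) fails, completes the proof. ∎

*Proof of Theorem 10.* Fix an instance satisfying (E1) and the conclusions of Lemmas 12 and 13. Suppose that $H$ is exact within $n^c$ hops and has at most $n^{1+c}$ vertices. By Lemmas 11 and 12, at least $N/2$ targets are rich. We show that each of their tracks $(z,A)$ gives a hit.

Extend the feasible walk along the $A$-run for as long as it remains feasible. It reaches a layer at least $g$ and has at most $\sqrt R$ steps.

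Suppose first that some step after $z$ advances at least $w$ layers. The first such step starts in a layer $i\le g+w\sqrt R<R$. Up to that vertex, the $A$-run agrees with the $(A,i)$-run. So $(t,z,A,i)$ is a hit of type 1.

Otherwise, the walk ends in a layer between $g$ and $g+w\sqrt R<R$. It is not a dead end, so an out-neighbor of maximum score lies in a higher layer. That out-neighbor is not on a route of $A$, since the next step of the run would then be feasible. So $(t,z,A,R)$ is a hit of type 2.

We obtain $NR^2/2$ pairwise disjoint hits, contradicting Lemma 13. ∎

**Remark.** On these datasets, $O(n)$ vertices suffice when $\tau=0$, by Proposition 6. A biased tree of size $n(\log n)^{O_a(1)}$ suffices when $\tau\le1/\log n$, by Theorem 7. For small $\tau$, the polynomial cost therefore comes from the sensitivity of greedy routing to ties.

## 6 Related Work

**PG-based methods.** Lu and Tao [21] give fast constructions and size lower bounds for PGs in doubling metrics. Giliberti et al. [12] remove the dependence on the aspect ratio in low dimension. In those settings, their indexes are much smaller than ours.

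For general metrics, Diwan et al. [6] construct navigable graphs of average degree $O(\sqrt{n\log n})$. Khanna et al. [19] and Conway et al. [4] approximate the sparsest navigable graph through set cover, an approach that also applies to monotonic graphs. Such algorithms can supply the input to our construction.

Two recent papers modify the search model in high-dimensional Euclidean space. Daliri et al. [5] obtain sublinear, polynomial ANN query time using Steiner points and a generalized greedy search. Conroy et al. [3] find any $q\in P\subset\mathbb R^m$ in $O(m\log n)$ steps, with out-degree two and a search that may move away from $q$. They leave queries outside $P$ open. Theorem 3 handles such queries with ordinary greedy routing, but it needs a sparse input graph and superlinear space.

**Additional directions.** Papillon [1] attains $O(\log n/\log M)$ greedy hops on a ring. Fraigniaud and Giakkoupis [10] obtain $n^{o(1)}$ hops in augmented graph metrics with a modified greedy rule. Shrinking a candidate set is a standard idea in binary search on graphs [8], and comparison-based search has been studied under assumptions on ranks or growth [13, 18]. Storing a point in several branches, at a small polynomial cost in space, appears in Indyk's index for $\ell_\infty$ [15]. Stable committees [17] generalize Condorcet winning sets [7]. The use of many long paths that cannot share shortcuts goes back to Hesse [14].

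## 7 Conclusions

In any metric space, a sparse graph with additive progress $3\tau$ can be unfolded so that greedy routing answers $\tau$-near queries exactly in a logarithmic number of hops. With a polynomial increase in degree, the replication factor can be made any fixed positive power of $n$, and in the worst case it cannot be made subpolynomial.

The precise exponent remains open: our upper bound is $O(1/a)$, while our lower bound decreases exponentially in $a$. We also do not know whether the size lower bound extends to beam search or to Euclidean spaces of polylogarithmic dimension.
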